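# Jumps of the Lagrange Multipliers and the Smallest Iteration Bound for the Dual Fast Gradient Method at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Iteration bounds for the fast gradient method on the dual of a parametric problem with strongly convex quadratic objective are usually proportional to the size of the Lagrange multipliers. This paper studies the smallest valid bound of a given problem as the accuracy $\epsilon$ tends to zero. We assume finitely many smooth convex constraints, a compact set of strictly feasible parameters that enter the right hand side affinely, and a continuous initialization. For generic constraint bounds and generic scalings of a convex parameter set, the smallest bound is $(J+o(1))\sqrt{2L/\epsilon}$. Here $1/L$ is the step-size, and $J$ lies between one half of and the full largest *diameter* of a multiplier set. For polytopic data, without genericity, the bound is $O(\log(1/\epsilon))$ if the multipliers are unique, $O(\epsilon^{-1/6})$ if the optimal cost is differentiable, and $\Theta(\epsilon^{-1/2})$ if it has a kink in the interior of the parameter set. The exponent $1/6$ is attained. Finally, we exhibit a kink in a ball on plate MPC problem.

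## I. INTRODUCTION

A model predictive controller (MPC) solves the same optimization problem at every sampling instant, with only the measured state changing. If the solver is stopped after a fixed number of iterations, this number must suffice for all states that can occur.

Richter, Morari and Jones [1] call such a number a *lower iteration bound*. They relax the dynamics, apply Nesterov's fast gradient method to the dual, and obtain a bound of about $2\Delta_d\sqrt{L/\epsilon}$. Here $\Delta_d$ is the largest norm of a minimum norm multiplier. In their example, even a sampled value of $\Delta_d$ gives a bound about ten times the observed iteration counts.

We ask what the smallest lower iteration bound of a given problem is. One might expect it to grow much more slowly than $\epsilon^{-1/2}$, because for each single parameter the method converges far faster than Nesterov's estimate predicts. This fails whenever the optimal cost has a kink inside the parameter set. However, the constant in front of $\epsilon^{-1/2}$ is determined by how far the multipliers jump, which can be arbitrarily small compared with $\Delta_d$.

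### Problem Setup and Notation

As in [1], we consider

$$f^*(y)\triangleq\min_{z\in\mathbb K}\ f(z)=\tfrac12z^THz+g^Tz\quad\text{s.t. } Az=b(y), \tag{1}$$

with $A\in\mathbb R^{m\times n}$ and $y$ in a compact set $\mathbb Y$. We take $b(y)=b_0+By$ and denote the minimizer by $\hat z(y)$. Norms are Euclidean, and $P_V$ is the orthogonal projector onto a subspace $V$. The letters $c,C$ denote positive constants that are independent of $\epsilon$ and of the iteration index.

### Contribution and Outline

Section II reviews related work and Section III states the assumptions used throughout. Section IV contains the following results.

- The smallest bound is enclosed between two explicit multiples of $\epsilon^{-1/2}$, up to lower order terms (Theorem 1). The two constants agree generically (Corollary 1), and the best constant under continuous warm-starting is then a Chebyshev radius (Corollary 2).
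- Near an interior kink that satisfies a transversality condition, certifying the primal iterates takes $\Theta(1/\epsilon)$ iterations (Theorem 2).
- For polytopic sets there are the three regimes given in the abstract (Theorem 3). Under transversality, the *mean* iteration count is logarithmic even in the slowest regime (Theorem 4).

Section V turns to MPC. The results are asymptotic: we do not quantify the lower order terms, and we do not claim that the constant can be computed efficiently.

## II. LAGRANGE RELAXATION AND RELATED WORK

The dual function of (1) is

$$d(\lambda;y)\triangleq\min_{z\in\mathbb K}f(z)+\lambda^T(Az-b(y)),$$

with inner minimizer $z^*(\lambda)$ and set of maximizers $\Lambda^*(y)$. We work with the dual gap $F_y(\lambda)\triangleq f^*(y)-d(\lambda;y)$. It is convex with gradient $b(y)-Az^*(\lambda)$, and $L^*=\|AH^{-1/2}\|^2$ is a Lipschitz constant of this gradient [1, Theorem 4]. Strong convexity of the inner problem gives

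$$\tfrac12\lambda_{\min}(H)\,\|z^*(\lambda)-\hat z(y)\|^2\le F_y(\lambda). \tag{2}$$

The certificates in [1]–[4] insert a bound on the initial distance to a multiplier into Nesterov's estimate [5]. In particular, the smallest bound sought in [2] is the smallest that this estimate can deliver. The verification approach of [6] bounds the worst case of a given parametric problem numerically, for a fixed number of iterations.

Performance estimation [7], [8] finds the worst case over a whole class of functions. Its extremal examples are often Huber functions whose slope is tuned to the number of iterations. We borrow this idea and show that moving the parameter near a kink produces such a slope inside the given problem.

For a single function, Wang and Peypouquet [9] prove the rate $O(i^{-6})$ under the Polyak–Łojasiewicz inequality, for momentum $i/(i+3)$. Linear convergence under strong convexity is shown in [10], and convergence of the iterates in general in [11]. The primal rate $O(1/i)$ is in [12]. To our knowledge, it has not been determined which rates hold uniformly over the parameters of a given problem, or with which constant.

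## III. GENERAL ASSUMPTIONS AND DEFINITIONS

*Assumption 1:* $H$ is positive definite and $A$ has full row rank.

*Assumption 2:* $\mathbb K=\{z\mid c_j(z)\le h_j,\ j=1,\dots,n_c\}$ is compact, the $c_j$ are convex and infinitely differentiable, and some point satisfies all inequalities strictly.

*Assumption 3:* $b(y)\in\operatorname{int}A\mathbb K$ for all $y\in\mathbb Y$.

*Assumption 4:* The initial iterate $\lambda_0(y)$ is continuous in $y$, and $L$ is any Lipschitz constant of $\nabla F_y$.

*Remark 1:* Assumption 2 covers the box and ellipsoidal constraints of [1], and Assumption 3 is the condition in [1, Remark 4]. With $p(u)\triangleq\min\{f(z)\mid Az=u,\ z\in\mathbb K\}$ we have

$$\Lambda^*(y)=-\partial p(b(y)),\qquad \partial f^*(y)=-B^T\Lambda^*(y). \tag{3}$$

Hence the sets $\Lambda^*(y)$ are nonempty, convex and uniformly bounded on $\mathbb Y$, and their graph is closed [13, §§23–24].

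We write Algorithm 1 of [1] in terms of $t_i=1/\alpha_i$. Let $t_{-1}=1$, let $t_i>1$ solve $t_i^2-t_i=t_{i-1}^2$, and put $\beta_i=(t_i-1)/t_{i+1}$. Starting from $\mu_0=\lambda_0$, the method iterates

$$\lambda_{i+1}=\mu_i-\tfrac1L\nabla F_y(\mu_i),\qquad \mu_{i+1}=\lambda_{i+1}+\beta_i(\lambda_{i+1}-\lambda_i). \tag{4}$$

*Definition 1 (Smallest Lower Iteration Bound):* Let $i(\epsilon;y)$ be the smallest index from which on $F_y(\lambda_i)\le\epsilon$, and let $i^*(\epsilon)\triangleq\max_{y\in\mathbb Y}i(\epsilon;y)$. We define $i_z^*(\epsilon)$ in the same way from the criterion $\|z^*(\mu_i)-\hat z(y)\|\le\epsilon$.

*Definition 2 (Kink, Transversality):* A *kink* is a parameter at which $f^*$ is not differentiable. Let

$$V(y)\triangleq\operatorname{span}\big(\Lambda^*(y)-\Lambda^*(y)\big),\qquad W(y)\triangleq P_{V(y)}\operatorname{range}B .$$

We call $y$ *transversal* if $W(y)=V(y)$, that is, if $B^T$ is injective on $V(y)$.

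*Definition 3 (Jump):* With $\lambda_\infty(y)\triangleq\lim_i\lambda_i$, which exists by Lemma 3 below, let

$$J(y)\triangleq\max_{\xi\in\Lambda^*(y)}\|\xi-\lambda_\infty(y)\|,\qquad \underline J(y)\triangleq\max_{\xi\in\Lambda^*(y)}\|P_{W(y)}(\xi-\lambda_\infty(y))\| .$$

The two numbers agree at transversal parameters. Since $B^T\eta=B^TP_{W(y)}\eta$ for $\eta\in V(y)$, (3) gives, for $B\neq0$,

$$\frac{\operatorname{diam}\partial f^*(y)}{2\|B\|}\le\underline J(y)\le J(y)\le\operatorname{diam}\Lambda^*(y). \tag{5}$$

We will also use Hoffman's lemma [14]. It states that the distance of a point to the nonempty solution set of a linear system is at most a constant times the constraint violation, where the constant depends only on the coefficient matrix.

## IV. COMPUTATION OF THE SMALLEST LOWER ITERATION BOUND

The main result is the following.

*Theorem 1:* Under Assumptions 1–4,

$$\sqrt{2L}\sup_{y\in\operatorname{int}\mathbb Y}\underline J(y)\ \le\ \liminf_{\epsilon\to0}\sqrt\epsilon\,i^*(\epsilon)\ \le\ \limsup_{\epsilon\to0}\sqrt\epsilon\,i^*(\epsilon)\ \le\ \sqrt{2L}\,\sup_{y\in\mathbb Y}J(y).$$

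We first show that for a fixed parameter the method comes to rest at $\lambda_\infty(y)$, so that the initial distance is forgotten. Then we perturb the parameter. This tilts the flat set $\Lambda^*(y)$, and the iterates have to cross it.

### A. Bounding the Iterates for a Fixed Parameter

Put $T_i\triangleq t_{i-1}^2$. Then $T_{i+1}=T_i+t_i$, $T_i\ge(i+2)^2/4$ and $T_i/i^2\to1/4$. Let $q_i\triangleq\nabla F_y(\mu_i)$, $v_i\triangleq\lambda_{i+1}-\lambda_i$, $\nu_0\triangleq\lambda_0$ and $\nu_{i+1}\triangleq\lambda_i+t_iv_i$. From (4),

$$\mu_i=\lambda_i+\frac{\nu_i-\lambda_i}{t_i},\qquad \nu_{i+1}=\nu_i-\frac{t_i}Lq_i,\qquad T_{i+1}\lambda_{i+1}=T_i\lambda_i+t_i\nu_{i+1}. \tag{6}$$

We use two known energies, the first from [15] and the second from [9]:

$$E_i(y,\xi)\triangleq T_i\big(F_y(\lambda_i)-F_y(\xi)\big)+\tfrac L2\|\nu_i-\xi\|^2,\qquad U_i\triangleq\psi_i+\tfrac L2\|v_i\|^2,$$

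where $\psi_i\triangleq F_y(\mu_i)-\frac1{2L}\|q_i\|^2\ge F_y(\lambda_{i+1})\ge0$.

*Lemma 1:* For every $\xi\in\mathbb R^m$, $E_i(y,\xi)$ is nonincreasing in $i$, and

$$U_{i+1}+\tfrac1{2L}\|q_{i+1}\|^2\le\psi_i+\beta_i^2\tfrac L2\|v_i\|^2\le U_i. \tag{7}$$

Uniformly in $y\in\mathbb Y$, the points $\lambda_i,\mu_i,\nu_i$ lie in a fixed ball $\mathbb B$, and $F_y(\lambda_i)$, $F_y(\mu_i)$, $\|q_i\|^2$ and $U_i$ are at most $C/T_i$.

*Proof:* A gradient step $\lambda^+=\mu-\nabla F_y(\mu)/L$ satisfies

$$F_y(\lambda^+)-F_y(\zeta)\le\tfrac L2\big(\|\mu-\zeta\|^2-\|\lambda^+-\zeta\|^2\big)\quad\forall\zeta \tag{8}$$

[15, Lemma 2.3]. Take $\mu=\mu_i$ and $\zeta=\lambda_i+(\xi-\lambda_i)/t_i$, multiply by $t_i^2$ and use convexity. This gives $E_{i+1}\le E_i$.

Next, insert $\mu_{i+1}-\mu_i=\beta_iv_i-q_i/L$ into the inequality [5, Theorem 2.1.5]

$$F_y(\mu_i)\ge F_y(\mu_{i+1})+q_{i+1}^T(\mu_i-\mu_{i+1})+\tfrac1{2L}\|q_i-q_{i+1}\|^2 .$$

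We obtain $\psi_i\ge\psi_{i+1}-\beta_iq_{i+1}^Tv_i+\|q_{i+1}\|^2/L$. As $v_{i+1}=\beta_iv_i-q_{i+1}/L$, this is (7).

For $\xi\in\Lambda^*(y)$, the inequality $E_i\le E_0$ bounds $\nu_i$ and $T_iF_y(\lambda_i)$. By (6), $\lambda_i$ and $\mu_i$ are convex combinations of the $\nu_j$, and $\mu_i-\lambda_i$ and $v_i$ are $O(1/t_i)$. The remaining bounds follow from $\|\nabla F_y\|^2\le2LF_y$ and its consequence $F_y(\mu_i)\le2F_y(\lambda_i)+L\|\mu_i-\lambda_i\|^2$. ■

By (7), both $F_y(\lambda_{i+1})$ and $F_y(\mu_{i+1})$ are at most $U_i$. Part (i) of the next lemma adapts [9, Theorem 3.3]. We include the proof because we need uniform constants.

*Lemma 2:* Suppose that $\operatorname{dist}(\mu_i,\Lambda^*(y))\le\kappa\|q_i\|$ for all $i\ge i_0\ge1$.

(i) $U_i\le Ci^{-6}$, where $C$ depends on $\kappa$ and $i_0$ but not on $y$.

(ii) If $\Lambda^*(y)$ is a singleton, then $U_i\le C\theta^{i-i_0}$, where $C$ and $\theta<1$ depend on $\kappa$ but not on $y$ or $i_0$.

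*Proof:* Let $i\ge i_0$. Convexity gives $\psi_i\le F_y(\mu_i)\le\kappa\|q_i\|^2$. Put $\tau=1/(2L\kappa)$ and $\tilde U_i=U_i+\tau\psi_i$. By (7),

$$\tilde U_{i+1}\le\max\{(1+\tau)^{-1},\beta_i^2\}\,\tilde U_i .$$

Now (i) follows from $\beta_i\to1$ and

$$\textstyle\prod_{j=0}^i\beta_j=t_0/(t_i^2t_{i+1})=\Theta(i^{-3}). \tag{9}$$

If $\Lambda^*(y)=\{\xi\}$, then (8) gives $\|\lambda_{i+1}-\xi\|\le\|\mu_i-\xi\|\le\kappa\|q_i\|$. So $\|v_{i+1}\|\le\kappa(\|q_i\|+\|q_{i+1}\|)$, and by (7)

$$U_{i+1}\le C(\|q_i\|^2+\|q_{i+1}\|^2)\le2LC\,(U_{i-1}-U_{i+1}).$$

This proves (ii). ■

The hypothesis of Lemma 2 holds at each single parameter. This is a form of Robinson's upper Lipschitz property of multipliers [16], which we prove directly.

*Lemma 3:* For each $y\in\mathbb Y$ there is $\kappa=\kappa(y)$ such that, for all $\lambda\in\mathbb B$,

$$\operatorname{dist}(\lambda,\Lambda^*(y))^2\le\kappa F_y(\lambda),\qquad\operatorname{dist}(\lambda,\Lambda^*(y))\le\kappa\|\nabla F_y(\lambda)\| . \tag{10}$$

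The iterates converge to some $\lambda_\infty(y)\in\Lambda^*(y)$. Moreover, if $y_k\to y$ in $\mathbb Y$, $\xi_k\to\xi\in\Lambda^*(y)$ and $j_k\to\infty$, then

$$\limsup_{k\to\infty}E_{j_k}(y_k,\xi_k)\le\tfrac L2\|\lambda_\infty(y)-\xi\|^2. \tag{11}$$

*Proof:* Let $I$ index the constraints active at $\hat z=\hat z(y)$. By the optimality conditions and linear programming duality,

$$\min\{\nabla f(\hat z)^Ts\mid As=w,\ \nabla c_j(\hat z)^Ts\le0,\ j\in I\}=\max_{\xi\in\Lambda^*(y)}-\xi^Tw\triangleq\sigma(w).$$

Hoffman's lemma, applied at $s=0$, yields a minimizer $s$ with $\|s\|\le C\|w\|$.

By Assumptions 2 and 3 there is $\bar z$ with $A\bar z=b(y)$ that satisfies all inequalities strictly. For $j\in I$, convexity gives $\nabla c_j(\hat z)^T(\bar z-\hat z)<0$. By Taylor's theorem, $\hat z+s+C_1\|w\|^2(\bar z-\hat z)$ therefore lies in $\mathbb K$ for a large $C_1$ and all small $w$. Consequently,

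$$p(b(y)+w)\le f^*(y)+\sigma(w)+C\|w\|^2 .$$

As $d(\lambda;y)\le p(b(y)+w)+\lambda^Tw$, we obtain $F_y(\lambda)\ge-\lambda^Tw-\sigma(w)-C\|w\|^2$. Take $w=-\tau(\lambda-\xi)$, where $\xi$ is the projection of $\lambda$ onto $\Lambda^*(y)$. Then $\sigma(w)=-\xi^Tw$, so $F_y(\lambda)\ge(\tau-C\tau^2)\|\lambda-\xi\|^2$. A small fixed $\tau$ gives the first inequality in (10), and convexity gives the second.

By Lemma 2(i), $\|v_i\|=O(i^{-3})$ and $F_y(\lambda_i)=O(i^{-6})$. Thus $\lambda_i$ and $\nu_i$ have a common limit in $\Lambda^*(y)$, and $E_j(y,\xi)\to\frac L2\|\lambda_\infty(y)-\xi\|^2$ for $\xi\in\Lambda^*(y)$. For fixed $j$ and large $k$ we have $E_{j_k}(y_k,\xi_k)\le E_j(y_k,\xi_k)$, and the right hand side tends to $E_j(y,\xi)$ by Assumption 4. Letting $j\to\infty$ proves (11). ■

### B. Computing the Asymptotic Constant

The next lemma shows that on a tilted multiplier set the iterates asymptotically travel no farther than they would on a linear function.

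*Lemma 4:* Let $y\in\operatorname{int}\mathbb Y$ and $\bar\lambda=\lambda_\infty(y)$. Let $e\in W(y)$ be a unit vector, and let $\xi\in\Lambda^*(y)$ satisfy $\ell\triangleq e^T(\xi-\bar\lambda)>0$. Choose $a$ such that $w\triangleq-Ba$ has $P_{V(y)}w=e$, and put

$$y_k=y+\delta a,\qquad\delta=L\ell/T_k .$$

As $k\to\infty$, the $k$th iterate for the parameter $y_k$ satisfies

$$\|\lambda_k-\bar\lambda\|\le\ell/2+o(1), \tag{12}$$

$$T_k\big(F_{y_k}(\lambda_k)-F_{y_k}(\xi)\big)\ge L\ell\big(\ell-e^T(\lambda_k-\bar\lambda)\big)-o(1). \tag{13}$$

*Proof:* Define

$$\Phi(\lambda)\triangleq F_{y_k}(\lambda)-F_{y_k}(\bar\lambda)=F_y(\lambda)-\delta w^T(\lambda-\bar\lambda).$$

Since $w-e$ is orthogonal to $V(y)$, we have $\Phi(\xi)=-\delta\ell$ and $(w-e)^T(\lambda-\bar\lambda)\le\|w\|\operatorname{dist}(\lambda,\Lambda^*(y))$. Using (10) and completing the square,

$$\Phi(\lambda)\ge-\delta e^T(\lambda-\bar\lambda)-C\delta^2\quad\forall\lambda\in\mathbb B. \tag{14}$$

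As $T_k\delta^2\to0$, this proves (13).

Let $j=\lceil\sqrt k\rceil$, $\gamma=\delta/(2L)=\ell/(2T_k)$ and $r_i=\|\lambda_i-\bar\lambda\|$. By (11), $E_i(y_k,\bar\lambda)\le E_j(y_k,\bar\lambda)\le o(1)$ for $i\ge j$. Together with (14), this yields numbers $0\le\eta_k\to0$ such that

$$\|\nu_i-\bar\lambda\|^2\le4(\gamma T_ir_i+\eta_k),\qquad j\le i\le k.$$

Define $S_j=\gamma T_jr_j+\eta_k$ and $S_{i+1}=S_i+\gamma t_i\|\nu_{i+1}-\bar\lambda\|$. By (6), $S_i\ge\gamma T_ir_i+\eta_k$. Therefore $S_{i+1}\le S_i+2\gamma t_i\sqrt{S_{i+1}}$ for $j\le i<k$, which gives

$$\sqrt{S_{i+1}}\le\gamma t_i+\sqrt{S_i+\gamma^2t_i^2}.$$

By induction and the triangle inequality in $\mathbb R^2$,

$$\sqrt{S_k}\le\gamma\sum_{i=j}^{k-1}t_i+\Big(S_j+\gamma^2\sum_{i=j}^{k-1}t_i^2\Big)^{1/2}.$$

The first term is at most $\gamma T_k=\ell/2$. The second tends to zero, because $T_j/T_k\to0$ and $\gamma^2k^3\to0$. Since $\ell r_k/2\le S_k$, we obtain (12). ■

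*Proof of Theorem 1:* Let $G_k=\max_{y\in\mathbb Y}F_y(\lambda_k)$. As $T_k\sim k^2/4$, it suffices to show

$$\tfrac L2\sup_{\operatorname{int}\mathbb Y}\underline J^2\le\liminf T_kG_k\le\limsup T_kG_k\le\tfrac L2\sup_{\mathbb Y}J^2 .$$

For the upper bound, let $y_k$ attain $G_k$ and let $\xi_k\in\Lambda^*(y_k)$. Pass to a subsequence that realizes the upper limit and along which $y_k\to y$ and $\xi_k\to\xi$. Then $\xi\in\Lambda^*(y)$ and $T_kG_k\le E_k(y_k,\xi_k)$, so (11) applies.

For the lower bound, let $y\in\operatorname{int}\mathbb Y$ with $\underline J(y)>0$. Take $\xi$ attaining $\underline J(y)$, and let $e$ be the direction of $P_{W(y)}(\xi-\lambda_\infty(y))$. Then $\ell=\underline J(y)$ in Lemma 4. Since $F_{y_k}(\xi)\ge0$, (12) and (13) give $T_kG_k\ge L\ell^2/2-o(1)$. ■

The two constants in Theorem 1 coincide generically.

*Corollary 1:* (i) Fix all data except the bounds $h\in\mathbb R^{n_c}$. For almost every $h$ that complies with the assumptions, all $y\in\mathbb Y$ are transversal. For affine $c_j$, the exceptional $h$ lie in finitely many hyperplanes.

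(ii) Let all $y\in\mathbb Y$ be transversal, and let $\mathbb Y$ be convex with $0\in\operatorname{int}\mathbb Y$. For all but countably many $s\in(0,1]$, the parameter set $s\mathbb Y$ has

$$i^*(\epsilon)=(J+o(1))\sqrt{2L/\epsilon},\qquad J=\sup_{y\in s\mathbb Y}J(y).$$

Moreover, $D/2\le J\le D$, where $D=\sup_{y\in s\mathbb Y}\operatorname{diam}\Lambda^*(y)$.

*Proof:* (i) Let $0\ne\eta\in V(y)$ with $B^T\eta=0$, and let $I$ index the constraints active at $\hat z(y)$. Subtracting optimality conditions gives $A^T\eta=\sum_{j\in I}\pi_j\nabla c_j(\hat z(y))$, and $\pi\ne0$ by Assumption 1. This vector is orthogonal to the affine set $Z=\{z\mid Az\in b_0+\operatorname{range}B\}$, which contains $\hat z(y)$. So $(h_j)_{j\in I}$ is a critical value of the map $(c_j)_{j\in I}$ restricted to $Z$. By Sard's theorem such values form a null set. For an affine map they lie in a hyperplane.

(ii) The function $s\mapsto\sup_{s\mathbb Y}J$ is monotone, so it is continuous outside a countable set. As $s'\mathbb Y\subset\operatorname{int}s\mathbb Y$ for $s'<s$, the bounds of Theorem 1 agree at its continuity points. The last claim holds because $\lambda_\infty(y)\in\Lambda^*(y)$. ■

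*Remark 2:* Replacing $g$ by $g+A^T\lambda'$ translates all multiplier sets by $-\lambda'$. This makes $\Delta_d$ as large as we like and leaves $D$ unchanged.

We can also determine how much warm-starting can gain. Let $R(y)$ be the radius of the smallest ball containing $\Lambda^*(y)$.

*Corollary 2:* If all $y\in\mathbb Y$ are transversal, every continuous $\lambda_0(\cdot)$ has

$$\liminf_{\epsilon\to0}\sqrt\epsilon\,i^*(\epsilon)\ge\sqrt{2L}\,\sup_{\operatorname{int}\mathbb Y}R .$$

Conversely, for every $R'>\sup_{\mathbb Y}R$, some continuous $\lambda_0(\cdot)$ has $i^*(\epsilon)\le\lceil R'\sqrt{2L/\epsilon}\,\rceil$ for all $\epsilon>0$.

*Proof:* The first claim follows from $J(y)\ge R(y)$. By Remark 1, each parameter has a neighborhood on which all multipliers lie in one ball of radius $R'$. Combining the centers with a partition of unity gives a continuous $\tilde\lambda(y)$ within distance $R'$ of every $\xi\in\Lambda^*(y)$. Let $\lambda_0(y)$ be the gradient step from $\tilde\lambda(y)$. By (8), $T_iF_y(\lambda_i)\le E_0(y,\xi)\le LR'^2/2$. ■

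### C. Certifying the Primal Iterates

While the iterates cross the tilted set, the primal error may be much smaller than (2) allows. The bound (2) becomes tight in order when they are stopped at the far side.

*Theorem 2:* If $\operatorname{int}\mathbb Y$ contains a transversal kink $y$, then $i_z^*(\epsilon)=\Theta(1/\epsilon)$.

*Proof:* The upper bound follows from (2) and Lemma 1.

For the lower bound write $\Lambda=\Lambda^*(y)$, $V=V(y)$ and $\bar\lambda=\lambda_\infty(y)$. Choose $\xi\ne\bar\lambda$ in the relative interior of $\Lambda$, and apply Lemma 4 with $e$ the direction of $\xi-\bar\lambda$. All iterates below belong to $y_k$, and $\gamma=\ell/(2T_k)$. Since $q_i=A(\hat z(y_k)-z^*(\mu_i))$, it suffices to show $\sup_{i\ge k}\|q_i\|\ge c/k$ for all large $k$. Suppose instead that this supremum is $o(1/k)$ along a subsequence.

By (11), $E_k(y_k,\xi)\le L\ell^2/2+o(1)$. With (13) this gives

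$$L\ell\big(\ell/2-e^T(\lambda_k-\bar\lambda)\big)+\tfrac L2\|\nu_k-\xi\|^2\le o(1).$$

In view of (12), $\nu_k\to\xi$ and $\lambda_k\to(\bar\lambda+\xi)/2$. We move the origin to the latter point, which lies in the relative interior of $\Lambda$.

Fix an integer $N$ with $(N^2-1)\ell/2>\operatorname{diam}\Lambda+2$, and consider $k\le i\le Nk$. The vectors $\bar q_i\triangleq\nabla F_y(\mu_i)=q_i+\delta w$ are uniformly $o(1/k)$, and $\sum_i\|\bar q_i\|^2\le C/k^2$ by Lemma 1. The function

$$\chi(\lambda)\triangleq\min\{\tau\ge0\mid P_V\lambda\in\tau\Lambda\}$$

is sublinear and Lipschitz, and $\chi(\mu_i)\le1+o(1/k)$ by (10).

For $M\ge1$, call $i$ *deep* if $\chi(\mu_i)\le1-M/k$. In this case $\Lambda$ contains the ball in $V$ of radius $cM/k$ around $P_V\mu_i$. As $\bar q_i^T(\mu_i-\zeta)\ge0$ for all $\zeta\in\Lambda$,

$$\frac{cM}k\|P_V\bar q_i\|\le\bar q_i^T(\mu_i-P_V\mu_i)\le\kappa\|\bar q_i\|^2 .$$

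So the numbers $\omega_i\triangleq t_i\|P_V\bar q_i\|/L$, which are uniformly $o(1)$, sum to at most $C_1/M$ over the deep indices. Here $C_1$ does not depend on $M$.

Fix a small $\eta>0$, depending only on $\Lambda,\ell,N$, and take $M\ge2C_1/\eta$. Let $i'\le Nk$ be maximal with $\sum_{k\le i<i'}\omega_i\le\eta$. We have $P_V(\nu_{i+1}-\nu_i)=2\gamma t_ie-t_iP_V\bar q_i/L$. Summing this and using (6), we find for $k\le i\le i'$ and large $k$

$$\|P_V\nu_i-\bar\lambda-2\gamma T_ie\|\le2\eta,\qquad\|P_V\lambda_i-\bar\lambda-\gamma T_ie\|\le2\eta .$$

Also $\mu_i=\lambda_i+o(1)$ and, by our supposition, $t_i(\mu_{i+1}-\mu_i)=\nu_i-\lambda_i+o(1)$. As $\bar\lambda=-\ell e/2$,

$$\|P_V\mu_i-(\gamma T_i-\ell/2)e\|\le3\eta,\qquad\|t_iP_V(\mu_{i+1}-\mu_i)-\gamma T_ie\|\le5\eta, \tag{15}$$

where $\ell/2\le\gamma T_i\le N^2\ell$.

Suppose $\chi(\mu_i)\ge1/2$, and let $u\in V$ be a subgradient of $\chi$ at $\mu_i$, so that $u^T\mu_i\ge1/2$. For small $\eta$, the first bound in (15) gives $u^Te\ge1/(4N^2\ell)$. The second then gives

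$$\chi(\mu_{i+1})-\chi(\mu_i)\ge\frac1{16N^2t_i}\ge\frac ck .$$

Since $\chi(\mu_i)\le1+o(1/k)$, only $O(M)$ indices in $[k,i']$ are not deep. Thus $\sum_{k\le i\le i'}\omega_i\le\eta/2+o(1)$, which forces $i'=Nk$. But then (15) gives $\|P_V\mu_{Nk}\|>\operatorname{diam}\Lambda+1$, contradicting $\chi(\mu_{Nk})\le1+o(1)$. ■

### D. Classifying the Bound for Polytopic Sets $\mathbb Y,\mathbb K$

From here on let $\mathbb K=\{z\mid\Gamma z\le h\}$, and let $\mathbb Y$ be a polytope with nonempty interior. Then $\hat z(\cdot)$ is continuous and piecewise affine with finitely many polyhedral pieces [17]. We show that only kinks prevent the constant in (10) from being uniform.

*Lemma 5:* There are $\kappa,\rho>0$ with the following property. Let $y\in\mathbb Y$, and let $r=\nabla F_y(\lambda)$ satisfy $\|r\|\le\rho$. If no kink in $\mathbb Y$ lies within distance $\kappa\|r\|$ of $y$, then $\operatorname{dist}(\lambda,\Lambda^*(y))\le\kappa\|r\|$.

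*Proof:* Let $I$ index the constraints active at $z=z^*(\lambda)$. For some $\pi$, the tuple $(y,z,\lambda,\pi)$ solves the linear system

$$\begin{gathered}Hz+g+A^T\lambda+\Gamma_I^T\pi=0,\quad\pi\ge0,\quad\Gamma_Iz=h_I,\quad\Gamma z\le h,\\ y\in\mathbb Y,\quad b(y)-Az=r .\end{gathered}$$

For each of the finitely many $I$, the vectors $r$ for which the system is solvable form a closed polyhedron. So for small $\rho$ the system is also solvable with $r=0$. Hoffman's lemma gives $y'\in\mathbb Y$ and $\lambda'\in\Lambda^*(y')$ with $\|y'-y\|+\|\lambda'-\lambda\|\le C\|r\|$.

It remains to show that $\Lambda^*$ is uniformly Lipschitz, in the Hausdorff distance, along segments in $\mathbb Y$ without kinks. It suffices to treat a segment $[y^1,y^2]$ on which $\hat z$ is affine, with end values $z^1,z^2$. Let $(\xi,\pi)$ be any multipliers of the equality and inequality constraints at $y^1$. The derivative of $f^*$ at $y^1$ in direction $y^2-y^1$ is

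$$\nabla f(z^1)^T(z^2-z^1)=-\xi^TB(y^2-y^1)+\pi^T(h-\Gamma z^2).$$

By (3) and differentiability, the last term vanishes. So $\pi$ is supported on the set $I'$ of constraints active at both ends. The same holds with the ends exchanged, whence

$$\Lambda^*(y^j)=\{\xi\mid\exists\pi\ge0:\ A^T\xi+\Gamma_{I'}^T\pi=-\nabla f(z^j)\},\qquad j=1,2.$$

By Hoffman's lemma, the Hausdorff distance of these sets is at most $C\|z^1-z^2\|$, and $\hat z$ is Lipschitz. ■

*Theorem 3:* Let $\mathbb Y$ and $\mathbb K$ be polytopes as above.

(i) If the multiplier is unique for all $y\in\mathbb Y$, then $i^*(\epsilon)$ and $i_z^*(\epsilon)$ are $O(\log(1/\epsilon))$.

(ii) If $\mathbb Y$ contains no kink, then $i^*(\epsilon)=O(\epsilon^{-1/6})$. This order is attained by a problem with $\lambda_0=0$ and $L=L^*$.

(iii) If $\operatorname{int}\mathbb Y$ contains a kink, then $i^*(\epsilon)=\Theta(\epsilon^{-1/2})$.

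*Proof:* Part (iii) follows from Theorem 1 and (5). In (i) and (ii), $\mathbb Y$ contains no kink. By Lemma 1, $\|q_i\|\le\rho$ from an index $i_0$ that is independent of $y$. Lemmas 5 and 2, together with (2), give the upper bounds.

To attain the order in (ii), take

$$H=I,\quad g=(0,-1,s),\quad A=\begin{bmatrix}1&0&1\\0&1&-1\end{bmatrix},\quad b(y)=(-y,0),\quad\mathbb K=[-1,1]\times[0,1]^2 .$$

The number $s>1$ is chosen below, and $\mathbb Y$ is a small interval around $0$. Assumption 3 holds since $A(-\frac12,\frac12,\frac12)=0$. We have $L^*=3$, $\hat z(y)=(-y,0,0)$ and $f^*(y)=y^2/2$. The point $z^*(\lambda)$ is the projection onto $\mathbb K$ of

$$\big(-\lambda^{(1)},\ 1-\lambda^{(2)},\ \lambda^{(2)}-\lambda^{(1)}-s\big).$$

Let $(l_i,m_i)$ and $(l_i',m_i')$ be the iterates $(\lambda_i,\mu_i)$ of (4), with $L=3$ and started at $0$, for the scalar functions $\frac12(1-\lambda)^2$ and $\frac12\max\{1-\lambda,0\}^2$ respectively. As long as the third component of $z^*$ has been zero at all earlier points $\mu_j$, we have $\mu_i=(ym_i,m_i')$.

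The proof of Lemma 2(ii) shows that $l_i,m_i\to1$ geometrically. On the other hand, (9) gives $l'_{i+1}-l'_i\ge c(i+1)^{-3}$. So the two scalar runs differ, which means that $m_j'>1$ for some $j$. From then on the gradient in the second run vanishes. Hence $m_i'=l'_{i+1}$ for $i\ge j$, the increments are $\Theta(i^{-3})$, and $l_i'$ increases to a finite limit greater than $1$. Let $s$ be this limit.

For large $k$ put $y_k=(m_k'-s)/m_k$, so that $y_k\to0$, and consider

$$\omega_i\triangleq m_i'-y_km_i-s=(m_i'-m_k')-y_k(m_i-m_k).$$

For $i<k$ we have $m_k'-m_i'\ge l'_{k+1}-l'_{i+1}\ge c(i+2)^{-3}$, whereas $|m_i-m_k|\le C\theta^i$. Thus, for large $k$, $\omega_i\le0$ for all $i\le k$, and $\omega_{k+1}=\Theta(k^{-3})$ is positive. So $\mu_{k+1}=(y_km_{k+1},m'_{k+1})$, and one more gradient step gives

$$\lambda_{k+2}^{(2)}-\lambda_{k+2}^{(1)}-s=\tfrac13\omega_{k+1}-\tfrac13y_k(1-m_{k+1})\ge ck^{-3}.$$

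By (2), $F_{y_k}(\lambda_{k+2})\ge ck^{-6}$ for all large $k$. ■

*Remark 3:* Theorem 3 does not classify the case in which kinks occur only on the boundary of $\mathbb Y$. If $0\in\operatorname{int}\mathbb Y$, this happens for at most one of the sets $s\mathbb Y$, $0<s\le1$. Under transversality, a parameter that is not a kink has a unique multiplier, so case (ii) reduces to case (i).

In [1] the bounds are compared with iteration counts at sampled parameters. The next theorem shows that the mean count does not reveal the worst case.

*Theorem 4:* Let $\mathbb Y,\mathbb K$ be polytopes as above, and let all $y\in\mathbb Y$ be transversal. For $y$ uniformly distributed on $\mathbb Y$, the mean of $i(\epsilon;y)$ is $O(\log(1/\epsilon))$.

*Proof:* Let $\Sigma$ be a finite union of hyperplanes containing the boundaries of the pieces of $\hat z$, and let $\delta(y)=\operatorname{dist}(y,\Sigma)$. Outside $\Sigma$ there are no kinks, so the multiplier is unique. Since $\|q_i\|\le C/i$, Lemma 5 applies at $\mu_i$ for all $i\ge C'/\delta(y)$, with $C'$ independent of $y$. Lemmas 2(ii) and 1 give

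$$i(\epsilon;y)\le C\log(1/\epsilon)+C\min\{1/\delta(y),\epsilon^{-1/2}\}.$$

The probability that $1/\delta(y)>\tau$ is at most $\min\{1,C/\tau\}$. Integrating over $0\le\tau\le\epsilon^{-1/2}$ proves the claim. ■

## V. COMPLEXITY CERTIFICATION FOR MPC

In the MPC formulation of [1, Section V], the parameter is the initial state, $f^*$ is the optimal cost and $\|B\|=1$. By Theorem 1 and (5),

$$\liminf_{\epsilon\to0}\sqrt\epsilon\,i^*(\epsilon)\ge\sqrt{L/2}\ \operatorname{diam}\partial f^*(x)\qquad\forall x\in\operatorname{int}\mathbb Y. \tag{16}$$

Thus a single kink rules out any bound of order $o(\epsilon^{-1/2})$. A linear preconditioning of the dual does not help, since it leaves $f^*$ unchanged.

*Example: A Kink in the Ball on Plate System*

The system of [1] has position $p_k$, velocity $v_k$ and dynamics

$$p_{k+1}=p_k+0.01v_k-0.0004u_k,\qquad v_{k+1}=v_k-0.0701u_k .$$

The constraints are $-0.2\le p_k\le0.01$, $|v_k|\le0.1$ and $|u_k|\le0.0524$. We take horizon $15$ and use the state set as terminal set. The cost is

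$$\Psi=\tfrac12\sum_{k=0}^{15}(100p_k^2+10v_k^2)+\tfrac12\sum_{k=0}^{14}u_k^2 .$$

Let $a=0.0701\cdot0.0524$ be the largest velocity change per step. We show that $x=(-0.19,\ 0.1-a)$ is a kink. Zero input is strictly feasible at $x$, so $b(x)\in\operatorname{int}A\mathbb K$.

Keep $p_0$ fixed and use $v_1,\dots,v_{15}$ as variables. Put $\Delta_k=v_k-v_{k-1}$ for $k\le15$, $\Delta_{16}=0$ and $\varsigma=0.0004/0.0701$. Then

$$p_k=p_0+0.01\sum_{j<k}v_j+\varsigma(v_k-v_0).$$

For $v_0$ near $0.1-a$, the constraints $v_k\le0.1$ and $|\Delta_k|\le a$ imply $v_k>0.04$ and $-0.19\le p_k\le-0.175$. All other constraints are therefore redundant.

Let $\pi_k\ge0$ be the multiplier of $v_k\le0.1$, let $\tau_k$ be the signed multiplier of $|\Delta_k|\le a$, and put $\tau_{16}=0$. Stationarity in $v_k$ reads

$$10v_k+100\varsigma p_k+\sum_{j>k}p_j+\frac{\Delta_k-\Delta_{k+1}}{0.0701^2}+\pi_k+\tau_k-\tau_{k+1}=0 .$$

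Let $l\ge1$ be the first index with $\Delta_{l+1}\ge0$. Then $\tau_{l+1}\ge0$. Also $\pi_2=\dots=\pi_l=0$, because $v_l<\dots<v_1\le0.1$. Summing over $k\le l$ and using $100\varsigma>0.57$ gives

$$\pi_1+\tau_1\ge\sum_{k=1}^l\big(0.175\,(15.57-k)-1\big)-\frac{0.0524}{0.0701}.$$

The right hand side is concave in $l$. It exceeds $0.8$ at $l=1$ and $4$ at $l=15$, so $\pi_1+\tau_1>0.8$.

At $x$ the constraints $v_1\le0.1$ and $\Delta_1\le a$ coincide. Both are thus active, and the sum $\pi_1+\tau_1$ can be split between them in any proportion. Each split yields a subgradient $\partial\Psi/\partial v_0-\tau_1$ of $f^*$ with respect to $v_0$. Hence $\operatorname{diam}\partial f^*(x)>0.8$.

By (16), every parameter set that satisfies Assumption 3 and contains $x$ in its interior has

$$i^*(\epsilon)\ge(0.4-o(1))\sqrt{2L/\epsilon},$$

for cold-starting and for every continuous warm start. This estimate concerns $\epsilon\to0$ and does not explain the counts reported in [1] for $\epsilon=10^{-2}$. It shows that, for such parameter sets, the order $\epsilon^{-1/2}$ of the bound in [1] cannot be improved for this system.
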